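# A sharp detection threshold for paired tests based on the nearest neighbor graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen and Zhou proposed testing exchangeability within pairs from a similarity graph on the pooled observations. They proved consistency when the two members of a pair are independent, which leaves out every alternative with equal marginals. We study how far consistency can be extended to such alternatives by any test that sees the Euclidean graph, the sample labels and the pairing. We assume that the ratio of the joint density to the product of its marginals is bounded above and below. For the $k$-MST with fixed $k$, one permutation test detects all these alternatives. For the $k$-nearest neighbor graph, an alternative is detectable if $b\theta\ge1$, where $1+b$ is the mean cluster size of the Poisson $k$-nearest neighbor graph and $\theta$ is an explicit spectral measure of asymmetry. This boundary cannot be improved for $k=1$ in any dimension, or for any $k$ in dimension one. In those cases we construct a family of densities for which a consistent test exists if and only if $b\theta\ge1$. Below the threshold, we find the limiting power of the best permutation test against this family.

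## 1. Introduction

When each subject is measured under two conditions, a basic question is whether the order of the two measurements matters. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from a distribution $F$ on $\mathbb R^d\times\mathbb R^d$. The hypothesis of interest is
$$H_0:\ (X_1,Y_1)\stackrel{d}{=}(Y_1,X_1).\tag{1}$$
Zhang, Chen and Zhou (2020) test (1) by building a similarity graph on the pooled observations and calibrating its within-sample edge counts by swaps within pairs. They use the union of $k$ successive minimum spanning trees ($k$-MST) and list the nearest neighbor graph as another option. They stress that (1) can fail when the marginals agree. However, their consistency result, Theorem 4, assumes that $X_i$ and $Y_i$ are independent, and then (1) reduces to equality of the marginals.

For independent samples, the choice between these graphs does not affect consistency. The spanning tree test of Friedman and Rafsky (1979) and the $k$-nearest neighbor ($k$-NN) test both detect fixed differences between continuous densities (Henze, 1988; Henze and Penrose, 1999). The detection thresholds of Bhattacharya (2020) and Kanekar (2025) concern particular edge counts under shrinking alternatives. Bai and Hsing (2005), Jiao, Wu and Xu (2025) and Hang et al. (2026) give lower bounds for arbitrary tests when the coordinates are observed and the pairing is lost. In our problem the pairing is observed and the coordinates are lost. To our knowledge, no detection boundary has been published for this problem.

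We work with fixed $d$ and $k$, the Euclidean distance, and alternatives with equal marginals and a density ratio bounded above and below. Our results are as follows.

1. **An extension of consistency.** Tests that count oriented cycles detect every such alternative from the $k$-MST. From the $k$-NN graph they detect it whenever $b\theta\ge1$. Here $b$ depends only on $(d,k)$ and $\theta$ only on $F$.

2. **A lower bound for all tests based on the graph.** Let $k=1$ or $d=1$. For a class of block alternatives that satisfy an entropy contraction condition, the law of the $k$-NN graph is mutually contiguous with its permutation null law. We identify the limiting likelihood ratio and the best limiting power of a permutation test.

3. **An example where the bounds meet.** For $k=1$ or $d=1$, we give a family $F_\rho$ with $\theta=\rho^2$ that is consistently detectable from the $k$-NN graph exactly when $\rho\ge b^{-1/2}$. For the nearest neighbor graph on the line, the threshold is $(e^2-5)^{-1/2}\approx0.647$.

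The threshold is of the type found by Kesten and Stigum (1966). Contracting each component of the graph turns the pairs into a sparse directed network whose nodes have hidden locations. We therefore borrow several ideas from work on sparse random graphs:

- short cycle counts (Mossel, Neeman and Sly, 2015);
- entropy contraction on trees (Gu and Polyanskiy, 2020);
- truncating a second moment by the overlap of two posterior samples (Mossel, Sly and Sohn, 2024);
- small subgraph conditioning (Janson, 1995).

The block model theorems do not apply directly, because the locations of the components are dependent given the graph, even for independent observations. Much of our proof deals with this dependence.

Section 2 states the two bounds and Section 3 gives the example. Section 4 discusses their scope, and Section 5 concludes. The longer proofs are in the appendices.

## 2. A detection threshold for tests based on a similarity graph

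Let $N=2n$ and $Z=(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_n)$. Index $u$ has label $+$ if $u\le n$ and label $-$ otherwise. Its partner is $u^*$. Let $G$ be the $k$-NN graph or the $k$-MST, viewed as a graph on $\{1,\dots,N\}$. The $k$-NN graph may record each observation's neighbors in order of distance. Components and graph distances ignore directions.

A *test based on $G$* is a possibly randomized function of $G$. It has access to the labels and the pairing, so the statistic $D$ of Zhang et al. gives such a test. It is a *level-$\alpha$ permutation test* if its rejection probability, averaged over the $2^n$ swaps within pairs, is always at most $\alpha$. Such a test is valid under (1) for every $n$. We fix $\alpha\in(0,1)$.

### 2.1. Analytic expressions for the threshold

**Condition 1.** Both marginals of $F$ equal an absolutely continuous distribution $\mu$. The density $p=dF/d(\mu\otimes\mu)$ exists and satisfies $\kappa\le p\le1/\kappa$ for some $\kappa\in(0,1)$.

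Let $\bar F$ be the average of the laws of $(X_1,Y_1)$ and $(Y_1,X_1)$. Write $P$, $\bar P$ and $Q$ for sampling from $F$, $\bar F$ and $\mu\otimes\mu$. Thus $\bar P$ is obtained from $P$ by random swaps.

Add the origin to a homogeneous Poisson process in $\mathbb R^d$, and let $C_0$ be its component in the $k$-NN graph. Define
$$b=b(d,k)=E|C_0|-1\in(1,\infty].$$

On the mean-zero functions in $L^2(\mu)$, define the Hilbert–Schmidt operator $Th(x)=E[h(Y_1)\mid X_1=x]$. Hypothesis (1) says that $T=T^*$. Let $\mathcal V$ be the orthogonal complement of all $h$ that satisfy $Th=T^*h=\lambda h$ for some real $\lambda$. Both $T$ and $T^*$ preserve $\mathcal V$. Let $T_1$ be the restriction of $T$ to $\mathcal V$, and let $S_1=(T_1+T_1^*)/2$. Define
$$M(A,B)=\tfrac12(A\otimes B+A^*\otimes B^*),\qquad \theta=\theta(F)=\|M(T_1,T_1)\|,\tag{2}$$
where the norm is the operator norm.

**Proposition 1.** *(i) If Condition 1 holds and (1) fails, then $\|S_1\|^2<\theta\le\|T\|^2$. In particular, $\theta>0$. (ii) $b(1,1)=e^2-5$.*

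*Proof.* (i) The upper bound is the triangle inequality. Put $A=T_1-S_1\neq0$, so that $M(T_1,T_1)=S_1\otimes S_1+A\otimes A$. If $S_1=0$, then $\theta=\|A\|^2>0$. Otherwise, take a unit eigenvector $h$ of $S_1$ with eigenvalue $\pm\|S_1\|$. The definition of $\mathcal V$ gives $Ah\ne0$, and antisymmetry gives $Ah\perp h$. Evaluating at $h\otimes h$ yields $\theta^2\ge\|S_1\|^4+\|Ah\|^4$.

(ii) Consecutive points on the line are joined unless the gap between them exceeds both adjacent gaps. So the origin is connected to the $m$th point on its right exactly when $m+2$ independent, identically distributed gaps have no interior local maximum. This has probability $2^{m+1}/(m+2)!$. Hence $b=2\sum_{m\ge1}2^{m+1}/(m+2)!=e^2-5$. ∎

### 2.2. Tests based on alternating cycles

For $r\ge1$, we derive from $G$ an auxiliary graph $H_r$ with limiting mean degree $b_r$.

- For the $k$-NN graph, $H_r$ joins observations at graph distance at most $r$. Let $b_r$ be the expected number of other points within graph distance $r$ of the origin in the Poisson model. Then $b_r\uparrow b$.
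- For the $k$-MST, attach independent uniform marks to the observations. Run a depth-first search of $G$, resolving all choices by the marks, and arrange the observations on a circle in order of discovery. Then $H_r$ joins those at most $r$ places apart, and $b_r=2r$.

An *alternating cycle of length $\ell$* is a cyclic sequence $u_1,\dots,u_\ell$ from distinct pairs in which each $u_j^*$ is adjacent to $u_{j+1}$ in $H_r$. Its *word* $w\in\{+,-\}^\ell$ lists the labels of $u_1,\dots,u_\ell$. A cycle has $2\ell$ readings, obtained by rotation and by passing to $u_\ell^*,\dots,u_1^*$. We identify these readings. In $G$ itself, the cycles of length two are the configurations counted by $C_1$ in Zhang et al., where the count enters the variance and the words are not used.

Write $p_+(x,y)=p(x,y)$, $p_-(x,y)=p(y,x)$, $T_+=T$ and $T_-=T^*$. With $z_{\ell+1}=z_1$, define
$$\tau(w)=\int\prod_{j=1}^\ell p_{w_j}(z_j,z_{j+1})\,d\mu^{\otimes\ell}=1+\operatorname{tr}(T_{w_1}\cdots T_{w_\ell}).\tag{3}$$
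We use $\ell=1$ only under Condition 2 below. Bounding one factor and integrating the others gives $\kappa\le\tau\le1/\kappa$. Let $\bar\tau_\ell$ be the average of $\tau$ over words of length $\ell$.

Under random swaps, the word of a cycle is uniform. Under $F$, its limiting frequency is proportional to $\tau(w)$. Our tests detect this difference.

**Theorem 1.** *For each of the two graphs there is a sequence of level-$\alpha$ permutation tests based on $G$, not depending on $F$, with the following property. Let $F$ satisfy Condition 1 and violate (1). Then the power tends to one if*

1. *$G$ is the $k$-MST, or*
2. *$G$ is the $k$-NN graph and $b\theta(F)>1$.*

*If $G$ is the $k$-NN graph and $b\theta(F)=1$, the same conclusion holds for a sequence of tests that depends on $F$.*

The proof is in Appendix B.

### 2.3. Asymptotics below the threshold

Fix an integer $j_0\ge1$. Starting from $[0,1]$, at stage $j\ge1$ remove from every remaining interval its open middle part of relative length $(j+j_0)^{-2}$. The resulting compact set $\mathcal K$ has length $j_0/(j_0+1)$.

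**Condition 2.** There are $q\ge2$ disjoint closed cubes such that $\mu$ is the equal mixture of the uniform distributions on the corresponding scaled copies of $\mathcal K^d$. The value $p(x,y)$ depends only on the cubes containing $x$ and $y$.

**Remark 1.** These marginals are dense in total variation among all distributions with a density. To see this, approximate a density by a step function, nearly fill its steps with small cubes of equal mass, and take $j_0$ large.

The *type* of an observation is the index of its cube. The matrix $\Pi=(p(a,a')/q)_{a,a'\le q}$ is doubly stochastic. Let $\eta=\eta(F)$ be the smallest number such that
$$\max\{\mathrm{KL}(\nu\Pi),\mathrm{KL}(\nu\Pi^\top)\}\le\eta\,\mathrm{KL}(\nu)\tag{4}$$
for every distribution $\nu$ on the types. Here $\mathrm{KL}$ denotes Kullback–Leibler divergence from the uniform distribution. Taking $\nu$ close to uniform shows that $\|T\|^2\le\eta$, so $\theta\le\eta$.

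Let $N_\ell$, $\ell\ge1$, be independent Poisson variables with means $b^\ell\bar\tau_\ell/(2\ell)$. Draw independent uniform words $w_{\ell,i}\in\{+,-\}^\ell$, and set
$$W=\prod_{\ell\ge1}\prod_{i=1}^{N_\ell}\frac{\tau(w_{\ell,i})}{\bar\tau_\ell},\qquad
\pi_\alpha=\sup\big\{E(W\varphi):\ 0\le\varphi\le1,\ E(\varphi\mid N_1,N_2,\dots)\le\alpha\big\}.$$

**Theorem 2.** *Let $G$ be the $k$-NN graph, with $k=1$ or $d=1$. Suppose that Conditions 1 and 2 hold and $b\eta(F)<1$.*

1. *Under $\bar P$, the likelihood ratio of $G$ for $P$ against $\bar P$ converges in distribution to $W$. Moreover, $EW=1$ and $W>0$ almost surely.*
2. *The laws of $G$ under $P$ and $\bar P$ are mutually contiguous. Every sequence of tests based on $G$ with asymptotic size at most $\alpha$ at $\bar F$ therefore has limiting upper power less than one at $F$.*
3. *The largest power at $F$ of a level-$\alpha$ permutation test based on $G$ converges to $\pi_\alpha<1$.*

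The proof is in Appendix C. Lemma 3 there shows that $b<\infty$ in these cases.

## 3. An example where the two bounds meet

Take $q=4$ in Condition 2 and index the cubes by signs $(s_1,s_2)\in\{-1,1\}^2$. For $0<\rho<1$, define $F_\rho$ by
$$p(x,y)=\{1+\rho\,s_1(x)s_2(y)\}\{1-\rho\,s_2(x)s_1(y)\}.$$
The signs of $Y$ are a noisy quarter turn of those of $X$. With the coordinates available, this alternative is easy to detect: the antisymmetric score $s_1(X)s_2(Y)-s_2(X)s_1(Y)$ has mean $2\rho$.

**Corollary 1.** *Let $k=1$ or $d=1$. A level-$\alpha$ test of (1) based on the $k$-NN graph and consistent against $F_\rho$ exists if and only if*
$$\rho\ge b(d,k)^{-1/2}.$$
*For smaller $\rho$, Theorem 2 applies with*
$$\tau(w)=1+2\rho^\ell\cos\Big(\frac\pi2\sum_jw_j\Big)+(-\rho^2)^\ell.$$
*A test based on the $k$-MST is consistent for every $\rho\in(0,1)$.*

*Proof.* We have $Ts_1=-\rho s_2$, $Ts_2=\rho s_1$ and $T(s_1s_2)=-\rho^2s_1s_2$. Thus $T_1$ is $\rho$ times a quarter turn of $\operatorname{span}(s_1,s_2)$. This gives $\theta=\rho^2$ and the formula for $\tau$. By Theorems 1 and 2, it remains to show that $\eta\le\rho^2$. We recall the standard argument.

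A sign with mean $m$ has divergence $\sum_{j\ge1}m^{2j}/\{2j(2j-1)\}$. Multiplying its mean by $\rho$ multiplies this divergence by at most $\rho^2$. Up to relabeling, both $\Pi$ and $\Pi^\top$ apply such noise independently to two signs. Call the inputs $A_1,A_2$ and the outputs $B_1,B_2$. The chain rule and convexity give
$$\mathrm{KL}(B_1,B_2)\le\mathrm{KL}(B_1)+\mathrm{KL}(B_2\mid A_1)\le\rho^2\{\mathrm{KL}(A_1)+\mathrm{KL}(A_2\mid A_1)\}=\rho^2\,\mathrm{KL}(A_1,A_2).\qquad∎$$

## 4. Discussion

### 4.1. Choice of the similarity graph

For $k=1$, the MST and the nearest neighbor graph both have at most $N$ edges. The MST supports consistency throughout Condition 1. The nearest neighbor graph does not, whatever statistic is used.

For $d\ge2$, the Poisson $k$-NN graph has an infinite component once $k$ is large enough, and $k=2$ suffices in all sufficiently high dimensions (Häggström and Meester, 1996). Then $b=\infty$, and Theorem 1 covers every alternative in Condition 1. Thus, in sufficiently high fixed dimension, a test that is consistent throughout this class exists exactly when $k\ge2$. On the line it exists for no fixed $k$.

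### 4.2. Scope of the results

Corollary 1 shows that the constant $1/b$ in Theorem 1 is best possible when $k=1$ or $d=1$. We do not claim that $b\theta\ge1$ is necessary for each individual $F$. In particular, the range $b\theta<1\le b\eta$ is not settled.

The lower bound uses the gaps in $\mathcal K$ to relocate large components without changing $G$. We have not proved it for smooth marginals. The restriction to $k=1$ or $d=1$ is used only in Lemma 3. Condition 1 excludes correlated Gaussian pairs. Finally, the tests in Theorem 1 are designed for consistency, and we make no claim about their power in small samples.

## 5. Conclusion

The graph-based framework for paired data can detect failures of exchangeability that leave the marginals unchanged. Under Condition 1, the $k$-MST retains enough information to detect all of them. For the nearest neighbor graph, consistency can be guaranteed when $b\theta\ge1$, and this constant cannot be lowered in any dimension.

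## Appendix A. Preliminary lemmas

Condition 1 holds throughout. Constants $c,C>0$ do not depend on $n$ and may change between lines. Degrees in the $k$-NN graph are bounded by a constant depending on $(d,k)$. We use two published results.

**(F1)** (Penrose and Yukich, 2003; Penrose, 2007.) Let $\xi_u$ be a function of the isomorphism type of a fixed-radius rooted neighborhood of $u$ in the $k$-NN graph. Let $\xi_0$ be the same function at the origin of the Poisson model. Under $Q$, for bounded measurable $h$,
$$N^{-1}\sum_uh(Z_u)\xi_u\to E\xi_0\int h\,d\mu\quad\text{in probability.}$$

**(F2)** (Bai and Hsing, 2005, Theorem 1; Jiao et al., 2025, Corollary 1.) The *broken sample* consists of the two unordered sets $\{X_i\}$ and $\{Y_i\}$. If $T$ is Hilbert–Schmidt and $\|T\|<1$, its likelihood ratio for $P$ against $Q$ is bounded in $L^2(Q)$.

Here $\|T\|\le1-\kappa$. So if an event depends only on the broken sample and independent marks, and its $Q$-probability tends to one, then so does its $P$-probability.

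List the broken sample as $x_1,\dots,x_n$ and $y_1,\dots,y_n$, and let $\sigma$ be the true pairing. Related estimates for random permutations appear in Mukherjee (2016).

**Lemma 1.** *For fixed $m$, uniformly over distinct $i_1,\dots,i_m$ and distinct $j_1,\dots,j_m$,*
$$P\{\sigma(i_s)=j_s,\ s\le m\mid\text{broken sample}\}=(1+o_P(1))\,n^{-m}\prod_{s\le m}p(x_{i_s},y_{j_s}).$$

*Proof.* Put $a_{ij}=p(x_i,y_j)$. The conditional law of $\sigma$ is proportional to $\prod_ia_{i\sigma(i)}$. By Hoeffding's inequality and a union bound, with probability tending to one all row and column means of $(a_{ij})$ are $1+o(1)$. We work on this event.

Let $A(I,J)$ be the permanent after deleting rows $I$ and columns $J$, where $|I|=|J|=m$. Let $1+\omega_m$ be the largest ratio of two such permanents that differ in one deleted row or one deleted column. For distinct $i,i'\notin I_0$, row expansion gives
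$$A(I_0\cup\{i\},J)=\sum_{l\notin J}a_{i'l}B_l,\qquad A(I_0\cup\{i'\},J)=\sum_{l\notin J}a_{il}B_l,$$
where $B_l=A(I_0\cup\{i,i'\},J\cup\{l\})$. Columns are treated in the same way. Hence $\omega_m\le\kappa^{-2}$.

Write $B_l/\min_jB_j=1+\delta_l$, with $0\le\delta_l\le\omega_{m+1}$. After division by $n\min_jB_j$, both sums are at least $1-o(1)$, and the first exceeds the second by at most
$$n^{-1}\sum_l(a_{i'l}-\kappa)\delta_l+o(1)\le(1-\kappa)\omega_{m+1}+o(1).$$
Thus $\limsup\omega_m\le(1-\kappa)\limsup\omega_{m+1}$, and iteration gives $\omega_m\to0$.

All $A(I,J)$ of order $m$ are therefore asymptotically equal. The probability in the lemma is $A(I,J)\prod_sa_{i_sj_s}/A(\emptyset,\emptyset)$. Summing over $j_1,\dots,j_m$ identifies the common factor as $(1+o(1))n^{-m}$. ∎

**Lemma 2.** *Fix $r$ and $L$. Under $P$, the alternating cycles of $H_r$ with lengths $2,\dots,L$ use disjoint sets of pairs with probability tending to one. Their words converge to a Poisson process with intensity*
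$$\frac{(b_r/2)^\ell}{2\ell}\,\tau(w)\quad\text{at }w\in\{+,-\}^\ell,$$
*after equivalent readings are identified. Under Condition 2, length one may be included.*

*Proof.* We first show that, for each ordered pair of labels $(s,s')$,
$$N^{-1}\sum_{\substack{(u,v)\text{ adjacent in }H_r\\ \text{with labels }(s,s')}}\delta_{(Z_u,Z_v)}\ \longrightarrow\ \frac{b_r}{4}\int\delta_{(z,z)}\,\mu(dz)\tag{5}$$
weakly in probability. By (F2), we may work under $Q$.

Cover all but $\varepsilon$ of the mass of $\mu$ by finitely many sets of diameter at most $\varepsilon$. The number of edges of $G$ longer than $\varepsilon$ is at most $O(1)$ plus $k$ times the number of uncovered observations. For the $k$-NN graph this is immediate.

For the $l$th spanning tree, the number of long edges is at most the number of components formed by the short edges not used in earlier trees. Observations in one covering set that lie in different components form a clique in the union of $l-1$ forests. There are therefore at most $2k$ of them, which proves the bound.

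Consequently $\sum_{e\in G}\min(1,|e|)=o_P(N)$, where $|e|$ is Euclidean length. The same holds for $H_r$. For the $k$-NN graph this follows from bounded degrees. For the $k$-MST it follows because depth-first search traverses each tree edge twice. The degree-weighted empirical measure of $H_r$ tends to $b_r\mu$, by (F1) or by regularity. Given the pooled marked sample, the labels form a uniform balanced assignment. Since $H_r$ has bounded degree, Chebyshev's inequality now gives (5).

Condition on the marked broken sample. By Lemma 1, the expected number of readings with word $w$ is
$$(1+o_P(1))\,n^{-\ell}\sum\prod_jp_{w_j}(Z_{u_j},Z_{v_j}).$$
The sum is over disjoint ordered edges $(v_j,u_{j+1})$ of $H_r$ with labels $(-w_j,w_{j+1})$. Allowing the edges to intersect adds $O(1/n)$. For continuous $p$, which includes Condition 2, (5) gives the limit $(b_r/2)^\ell\tau(w)$.

For general $p$ and $\ell\ge2$, approximate $p$ in $L^1(\mu\otimes\mu)$ by a continuous $\tilde p$ with the same bounds. By bounded degree, the error is at most $Cn^{-2}\sum_{i,j}|p-\tilde p|(X_i,Y_j)$. Its limiting mean can be made arbitrarily small.

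The same calculation factorizes for any fixed number of disjoint cycles. Now consider distinct cycles that are not all disjoint and use $m$ pairs in total. Their $H_r$-edges cover all $2m$ endpoints. These edges do not form a perfect matching, since cycles sharing a pair would then coincide. They therefore form at most $m-1$ connected pieces. There are $O(n^{m-1})$ placements, each of probability $O(n^{-m})$. This proves disjointness, and the factorial moments give the Poisson limit. ∎

## Appendix B. Proof of Theorem 1

Let $g$ be a function of words with lengths in $\{2,\dots,L\}$ that is independent of the reading and has average zero at each length. Put $U=\sum g(w)$, summed over the alternating cycles of $H_r$. Under swaps, $U$ has mean zero. Let $V$ be its permutation variance. By Chebyshev's inequality, rejecting when $U^2>V/a$ is a level-$a$ permutation test.

Let $E_\ell$ denote averaging over words of length $\ell$, and set
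$$m_g=\sum_\ell\frac{b_r^\ell}{2\ell}E_\ell(g\tau),\qquad v_g=\sum_\ell\frac{b_r^\ell}{2\ell}E_\ell(g^2).$$
In the limit of Lemma 2, $U$ has mean $m_g$ and variance at most $v_g/\kappa$. For disjoint cycles, $V$ is the sum of $E_\ell(g^2)$ over the cycles, so its limit has mean at most $v_g/\kappa$. Acceptance requires $|U|\le|m_g|/2$ or $V\ge am_g^2/4$. Hence
$$\limsup_nP(\text{accept})\le\frac{8v_g}{\kappa\,a\,m_g^2}.\tag{6}$$

For a square rational matrix $B$, let $\tau_B(w)=\operatorname{tr}(B_{w_1}\cdots B_{w_\ell})$, with $B_+=B$ and $B_-=B^\top$. Choose positive weights $a_{r,B}$ summing to $\alpha$. For each triple $(r,B,\ell)$ with $\ell\ge2$, use $g=\tau_B-E_\ell\tau_B$ at length $\ell$ and level $a_{r,B}/\ell^2$. Enumerate these tests, and reject if any of the first $n$ rejects. This test has level $\alpha$ and does not depend on $F$.

In either case of the theorem, choose $r$ with $b_r\theta>1$. Through an orthonormal system, view $B$ as an operator on $\mathcal V$, and let $S_B=(B+B^*)/2$. Since $T$ is self-adjoint on $\mathcal V^\perp$, that subspace contributes a constant to $\tau$ at each length. Therefore
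$$\operatorname{Cov}_\ell(\tau_B,\tau)=\operatorname{tr}M(B,T_1)^\ell-\operatorname{tr}S_B^\ell\,\operatorname{tr}S_1^\ell,\qquad \operatorname{Var}_\ell(\tau_B)\le\operatorname{tr}M(B,B)^\ell.\tag{7}$$

As $T_1$ is compact, $B$ can be taken arbitrarily close to it in operator norm. Then $\theta_1=\|M(B,T_1)\|$ and $\theta_2=\|M(B,B)\|$ are close to $\theta$. By Proposition 1, we can fix $B$ so that
$$\theta_1>\|S_B\|\,\|S_1\|\quad\text{and}\quad b_r\theta_1^2/\theta_2>1.$$
The operators in (7) are self-adjoint. For large even $\ell$, the covariance is thus at least $\theta_1^\ell/2$ and the variance is at most $C\theta_2^\ell$. The bound (6) becomes $C\ell^3(b_r\theta_1^2/\theta_2)^{-\ell}$. It tends to zero with $\ell$, which proves consistency.

If $b\theta=1$, take $g=\tau-\bar\tau_\ell$ at all even lengths up to $L$, and take $a=\alpha$. The identity in (7) with $B=T_1$ gives $\operatorname{Var}_\ell(\tau)\ge\theta^\ell/2$ for even $\ell\ge\ell_0$. So
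$$\frac{m_g^2}{v_g}=m_g\ge\sum_{\ell_0\le\ell\le L,\ \ell\text{ even}}\frac{(b_r\theta)^\ell}{4\ell}.$$
This is arbitrarily large for suitable $L$ and $r$. By (6), letting both increase slowly enough with $n$ gives a consistent sequence. ∎

## Appendix C. Proof of Theorem 2

We assume the hypotheses of Theorem 2. The plan is to bound a truncated second moment of the likelihood ratio and show that short cycles account for the whole bound.

Stage $j$ of the construction of $\mathcal K$ divides the support of $\mu$ into $q2^{jd}$ similar *cells* of equal mass. Their diameters are $O(2^{-j})$. Thus $\mu$ has a bounded density, and a ball of radius $s$ centered in the support has mass at least $cs^d$, for $s$ up to the diameter of the support. Write $C(u)$ for the component of $u$ and $t_u$ for the type of $Z_u$.

### C.1. Component sizes and two symmetries

**Lemma 3.** *For every $m$, $\sup_NE_Q|C(1)|^m<\infty$. Consequently $b<\infty$, and $N^{-1}\sum_C|C|^2\to1+b$ in $Q$-probability.*

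*Proof.* First let $k=1$. Let $a_h$ be the probability that following nearest neighbors from observation 1 visits at least $h+1$ distinct observations. The step lengths satisfy $r_1>\dots>r_h$. The corresponding open nearest neighbor balls have bounded overlap, because the centers of two balls subtend an angle of at least $60^\circ$ at a common point. Their union therefore has mass at least $c\sum_ir_i^d$. For $h+1\le N/2$,
$$a_h\le(CN)^h\int_{r_1>\dots>r_h>0}e^{-cN\sum_ir_i^d}\prod_ir_i^{d-1}\,dr_i\le C^h/h!.$$
For the remaining $h<N$, use $a_h\le a_{\lfloor h/3\rfloor}$. A component whose longest such path has $h$ steps has at most $C^h$ vertices, by bounded degree. There are at most $Na_h$ such components in expectation. Hence
$$E|C(1)|^m=N^{-1}E\sum_C|C|^{m+1}\le\sum_{h<N}C^{h(m+1)}a_h=O(1).$$

Now let $d=1$, and use the cells at a stage $j$ with $N\le q2^j<2N$. Call a cell a *barrier* if it contains exactly $2k+2$ observations, with $k+1$ in each of its two extreme subcells of stage $j+2$. No edge crosses the midpoint of a barrier.

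Given $Z_1$, inspect up to $h\le N/16$ cells on each side of its cell. While at most $N/2$ observations have been found, each new cell is a barrier with conditional probability at least $c$. These cells and that of $Z_1$ hold more than $8h$ observations with probability at most $Ce^{-ch}$. Thus $Q(|C(1)|>8h)\le Ce^{-ch}$. Since $|C(1)|\le N$, all moments are bounded.

The last assertions follow from (F1) applied to truncated component sizes. ∎

A *class* $c$ is an isomorphism type of component, ignoring labels. Let $|c|$ be its size and $n_c$ its number of occurrences. Set $m_N=\sqrt{\log N}$ and $B_N=(\log N)^{2d+3}$. There are at most $m^{km}$ classes of size $m$, hence $N^{o(1)}$ classes of size at most $m_N$.

From now on, cells are those of the largest stage $J$ with $2^{Jd}\le N/(\log N)^{2d+2}$. Let $\gamma_J\ge c2^{-J}J^{-2}$ be the length of the intervals removed at that stage. For $\delta>0$, choose $m_0$ with $E(|C_0|;|C_0|>m_0)<\delta$. Let $\mathcal A$ be the event that the following hold.

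- **(a)** Each observation has $k$ others in its cell at distance less than $\gamma_J$ times the side of its cube. Each cell holds at most $B_N$ observations.
- **(b)** The component sizes satisfy
$$\sum_C|C|^2\le(1+b+\delta)N,\qquad\sum_{|C|>m_0}|C|^2\le\delta N,\qquad\sum_{|C|>m_N}|C|\le\frac{N}{B_N\log N}.$$
- **(c)** For each class with $|c|\le m_N$, the number of its components of each type is within $N^{1/8}\sqrt{n_c}$ of $n_c/q$.

On (a), for large $N$, each component lies in one cell and so has a type. Under $Q$, conditionally on $G$, there are two symmetries.

- **(S1)** We may permute the point configurations among components of the same class, using fixed isomorphisms. This permutes the indices by an automorphism of $G$.
- **(S2)** On (a), we may permute the contents of the cells by the similarities between them. This preserves $Q$, the event (a) and the graph $G$.

The event $\mathcal A$ has $Q$-probability tending to one. The balls in (a) have mass at least $c(\log N)^2/N$, so (a) follows from binomial tail bounds. Part (b) follows from (F1), Lemma 3 and Markov's inequality. Under (S2), each count in (c) is a sum over a simple random sample of cells, with mean $n_c/q$ and variance at most $B_Nn_c$. So (c) fails on (a) with probability at most $N^{o(1)}B_NN^{-1/4}$. By (F2), $P(\mathcal A)\to1$ as well.

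### C.2. The overlap under the alternative

Draw $G$, and then draw two samples $Z,Z'$ independently from the conditional law given $G$. Write $P_2$ or $Q_2$ for the joint law, according to whether $P$ or $Q$ is used. Define the overlap
$$x(a,a')=\frac{q^2}{N}\#\{u:t_u=a,\ t'_u=a'\}-1.$$
Inner products and norms of such functions use the uniform distribution on pairs of types. Decompose $x=z_1+z_2+y$ orthogonally, where $z_1$ depends only on $a$, $z_2$ only on $a'$, and $y$ has zero row and column means. We call functions of the last kind *doubly centered*.

**Lemma 4.** *Under $P_2$, $x\to0$ in probability.*

*Proof.* Contract each component to a node, and let each pair join the nodes containing its members. By (F1) and (F2), the rooted component of a uniformly chosen observation has the law of $C_0$ in the limit. Its type is uniform and its labels are fair signs, all independently. Lemma 1 describes the successive partners in any bounded exploration.

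The neighborhood of this node therefore converges to the following tree. Each node carries an independent copy of $C_0$, and every vertex other than the one through which the node was entered leads to a child. The root has $1+b$ children on average, and other nodes have $b$. Given the tree and labels, the root type is uniform and types propagate by $\Pi$ or $\Pi^\top$ according to the labels. Applying Lemma 1 to two explorations shows that the empirical frequencies of neighborhoods also converge in probability.

Let $I_h$ be the mutual information between the type of a non-root node and the types $h$ generations below it, averaged over the tree. The subtrees are independent given the type of their parent, so their information is subadditive. By (4), each step contracts it by $\eta$. Thus $I_h\le b\eta I_{h-1}$, as in Gu and Polyanskiy (2020). The information about the root in generation $h+1$ is at most $(1+b)(b\eta)^h\log q$, which tends to zero.

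We transfer this conclusion to the sample. Let $u,v$ be independent uniform indices. Let $\mathcal B$ be the union of the components within $h$ steps of $C(u)$ in the contracted graph. Flag pair $i$ with probability $\kappa/p(X_i,Y_i)$, independently. Let $\mathcal R$ be the union of the components that do not contain $v$ and whose incident pairs are all flagged and disjoint from $\mathcal B$.

By the convergence of neighborhood frequencies, within each class of positive limiting frequency and each type, the proportion of components in $\mathcal R$ tends to $\kappa^{|c|}$. So $\mathcal R$ holds linearly many components of each such class, with asymptotically uniform types.

Now reveal the following:

- $G$, $u$ and $v$;
- the flags of the pairs disjoint from $\mathcal B$;
- the observations outside $\mathcal B\cup\mathcal R$;
- for each class, the unordered collection of configurations in $\mathcal B\cup\mathcal R$.

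A flagged pair has the constant density $\kappa$. By (S1), the conditional law of the assignment of configurations to components is therefore the uniform law weighted by $\prod p(X_i,Y_i)$, with the product over pairs meeting $\mathcal B$. All partners of $\mathcal B$ that lie outside it have been revealed.

The size of $\mathcal B$ is tight. Under the uniform assignment, its component types are asymptotically independent and uniform. Hence the conditional law of $t_u$ differs by $o_P(1)$ from the tree posterior given generation $h+1$. With probability tending to one, $v\notin\mathcal B$, so $t_v$ has been revealed. Pinsker's and Jensen's inequalities, followed by $h\to\infty$, give
$$E\,\big|P(t_u=a\mid G,u,v,t_v)-1/q\big|\to0.$$
By symmetry in $u$ and $v$, the conditional law of $(t_u,t_v)$ given $(G,u,v)$ tends to the uniform law. The first two moments of $1+x(a,a')$ therefore tend to one. ∎

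### C.3. The overlap under independence

We need two elementary bounds.

**(I1)** Suppose each of $m$ independent vectors in $\mathbb Z^s$ takes every value in some translate of $\{e_1,\dots,e_s\}$ with probability at least $c$. Then their sum has point probabilities at most $Cm^{-(s-1)/2}$.

Indeed, each law is a mixture with a uniform component on those $s$ values. Except with exponentially small probability, linearly many summands come from that component. Stirling's formula then gives the bound.

**(I2)** If $\sigma$ is a uniform permutation and $|f_j|\le a_j$, then $U=\sum_jf_j(\sigma(j))$ satisfies $Ee^{U-EU}\le\exp(2\sum_ja_j^2)$.

To see this, reveal $\sigma(j)$ in decreasing order of $a_j$. Coupling by a transposition shows that the $j$th martingale increment has range at most $4a_j$. Hoeffding's lemma then applies.

**Lemma 5.** *(i) For every $v>1+b$, there are $\delta,\varepsilon_0>0$ such that, for large $N$ and every doubly centered $f$ with $\|f\|\le\varepsilon_0$,*
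$$E_{Q_2}\big[e^{N\langle f,y\rangle};\,Z,Z'\in\mathcal A\big]\le C\exp\{vN\|f\|^2/2+\sqrt N\|f\|\}.$$
*(ii) Under $Q_2$, $\sqrt N(z_1,z_2,y)$ converges to three independent centered Gaussian vectors, with covariances $I$, $I$ and $(1+b)I$ on their respective subspaces.*

*Proof.* (i) Write $N\langle f,y\rangle=\sum_C|C|f(t_C,t'_C)=U_1+U_2$, where $U_1$ sums over components of size at most $m_N$. Put $s=1+\delta$ and $s'=s/\delta$. Note that $\|f\|_\infty\le q\|f\|$.

For $U_1$, condition on $Z$ and on $Z'$ up to (S1). This determines whether both samples belong to $\mathcal A$. Different classes are then permuted independently. Let $\nu_c,\nu'_c$ be the empirical type distributions of class $c$ in the two samples. Since $f$ is doubly centered, the mean contribution of this class is
$$|c|\,n_c\sum_{a,a'}f(a,a')\{\nu_c(a)-1/q\}\{\nu'_c(a')-1/q\}.$$
By (c), its absolute value is at most $q^2|c|N^{1/4}\|f\|_\infty$. These bounds sum to $o(\sqrt N)\|f\|$.

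Call a class *common* if $|c|\le m_0$ and $n_c\ge\sqrt N$. There are boundedly many common classes, and their type distributions tend to uniform. For a common class put $\phi=s|c|f$.

A uniform ordering of the second sample's types is an independent sample from $\nu'_c$, conditioned on its counts. That conditioning event has probability at least $cn_c^{-(q-1)/2}$. After tilting the $i$th draw by $e^{\phi(t_i,\cdot)}$, it has probability at most $Cn_c^{-(q-1)/2}$, by (I1). Therefore
$$Ee^{\sum_i\phi(t_i,t'_{\sigma(i)})}\le C\prod_i\sum_{a'}\nu'_c(a')e^{\phi(t_i,a')}\le C\Big\{\sum_{a,a'}\nu_c(a)\nu'_c(a')e^{\phi(a,a')}\Big\}^{n_c}.$$
For small $\varepsilon_0$ and large $N$, the logarithm of the last power is at most the mean of the sum plus $(1+\delta)n_c\|\phi\|^2/2$.

The other classes in $U_1$ have $\sum|c|^2n_c\le2\delta N$. Applying (I2) to them and using (b), we obtain
$$E[e^{sU_1};Z,Z'\in\mathcal A]\le C\exp\Big\{o(\sqrt N)\|f\|+s^2N\|f\|^2\big[\tfrac12(1+\delta)(1+b+\delta)+4\delta q^2\big]\Big\}.$$

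For $U_2$, drop requirement (c), and condition on $Z$ and on $Z'$ up to (S2). The contents of each cell receive a uniform type, so $U_2$ has conditional mean zero. By (a) and (b), the numbers of vertices per cell in components larger than $m_N$ have sum of squares at most $N/\log N$. Thus (I2) gives
$$E[e^{s'U_2};Z,Z'\in\mathcal A]\le\exp\{2(s')^2q^2N\|f\|^2/\log N\}.$$
Hölder's inequality proves (i) when $\delta$ is small.

(ii) We use the combinatorial central limit theorem (Hoeffding, 1951). It states that a sum $\sum_ia_{i\sigma(i)}$ is asymptotically normal if its largest doubly centered entry is negligible relative to its standard deviation.

The multinomial central limit theorem gives the marginal limits of $z_1$ and $z_2$. Let $n'_j$ be the cell counts of $Z'$, with average $\bar n$. The mean and variance of Pearson's statistic give $\sum_j(n'_j-\bar n)^2/N\to1$ in probability. Also $n'_j\le B_N$ on (a). Conditioning as in (S2) therefore gives a nonrandom Gaussian limit law for $\sqrt Nz_2$. So $z_2$ is asymptotically independent of $z_1$.

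Next condition as in (S1), which fixes $z_1$ and $z_2$. For fixed doubly centered $f\ne0$, the common classes give independent, asymptotically normal contributions. They have means $o(\sqrt N)$ and variances $(1+o(1))|c|^2n_c\|f\|^2$. With probability tending to one, their total variance is $\{1+b+O(\delta)\}N\|f\|^2$.

By the bounds in (i), the remaining terms have second moment $O(\delta N)+o(N)$ on $\{Z,Z'\in\mathcal A\}$. Let $\delta\downarrow0$ and apply the Cramér–Wold device. ∎

### C.4. The truncated second moment

Let $\mathcal L(Z)=\prod_ip(X_i,Y_i)$ and $M=M(T,T)$. The operator $M$ has finite rank and $b\|M\|\le b\eta<1$. Define
$$\Gamma=\det(I-bM)^{-1/2}=\exp\Big\{\sum_{\ell\ge1}\frac{b^\ell}{2\ell}\operatorname{tr}M^\ell\Big\}.\tag{8}$$

**Lemma 6.** *There are $\delta,\varepsilon>0$ such that, for every fixed $A$, the event*
$$\mathcal E_A=\{Z,Z'\in\mathcal A,\ \|y\|\le\varepsilon,\ \|z_1+z_2\|\le A/\sqrt N\}$$
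*satisfies $\limsup_nE_{Q_2}[\mathcal L(Z)\mathcal L(Z');\mathcal E_A]\le\Gamma$.*

*Proof.* Both $Q_2$ and $\mathcal E_A$ are invariant under a simultaneous permutation of the indices of $Z$ and $Z'$. We may therefore replace $\mathcal L(Z)\mathcal L(Z')$ by its average over these permutations, which is a function $h_N(x)$.

This average is a ratio of two probabilities of the same table of type pairs. The numerator is its probability for two independent samples from $P$. The denominator is its probability for $N$ independent uniform type pairs. By Stirling's formula, for small $\|x\|$ the denominator is at least
$$cN^{-(q^2-1)/2}\exp\{-N\|x\|^2/2-CN\|x\|^3\}.$$

In the numerator, the table is a sum of $n$ independent lattice vectors. Tilt each by $\exp\{g(t_i,t'_i)+g(t_{i^*},t'_{i^*})\}$, where $g=y/(1+\eta)$. The exponent has mean zero and variance $2\langle g,(I+M)g\rangle\le2(1+\eta)\|g\|^2$. Since $p\ge\kappa$, (I1) applies to the tilted vectors. The numerator is thus at most
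$$CN^{-(q^2-1)/2}\exp\Big\{-\frac{N\|y\|^2}{2(1+\eta)}+CN\|y\|^3\Big\}.$$
On $\mathcal E_A$, for large $N$, it follows that
$$h_N(x)\le C_A\exp\Big\{N\|y\|^2\Big(\frac{\eta}{2(1+\eta)}+C\varepsilon\Big)\Big\}.\tag{9}$$

Because $b\eta<1$, we can choose $v>1+b$ with $\eta/(1+\eta)<1/v$. Take $\delta$ from Lemma 5(i). Cover the possible values of $y$ by a grid of cubes of side $N^{-1/2}$ in orthonormal coordinates. For the cube centered at $y_0$, Markov's inequality with $f=y_0/v$ bounds its probability on $\mathcal E_A$ by
$$C\exp\{-N\|y_0\|^2/(2v)+C\sqrt N\|y_0\|\}.$$
For small $\varepsilon$, (9) shows that this cube contributes at most $C_Ae^{-cN\|y_0\|^2}$. These bounds are summable uniformly in $N$, so large values of $\sqrt N\|y\|$ contribute arbitrarily little.

For bounded $\sqrt Nx$, apply the lattice local central limit theorem to the numerator and denominator. Their lattices agree because $p>0$. Then $h_N$ converges uniformly on this range to the density ratio of
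$$\mathcal N\big(0,(I+S)\oplus(I+S)\oplus(I+M)\big)$$
against $\mathcal N(0,I)$, where $S=(T+T^*)/2$.

By Lemma 5(ii), the required upper limit is at most the mean of this ratio under $\mathcal N(0,I\oplus I\oplus(1+b)I)$. The first two factors have mean one. Each eigenvalue $\lambda$ of $M$ contributes
$$(1+\lambda)^{-1/2}\Big\{1-\frac{(1+b)\lambda}{1+\lambda}\Big\}^{-1/2}=(1-b\lambda)^{-1/2}.$$
Their product is $\Gamma$. ∎

### C.5. Completion of the proof

Let $\Lambda=E_Q[\mathcal L(Z)\mid G]$ be the likelihood ratio of $G$ for $P$ against $Q$. Lemma 4 and Chebyshev's inequality give $P_2(\mathcal E_A^c)\le C/A^2+o(1)$. Let $A$ increase slowly enough with $n$ that the bound of Lemma 6 still holds. Put $\tilde\Lambda=\Lambda\,P_2(\mathcal E_A\mid G)^{1/2}$. Then
$$E_Q|\Lambda-\tilde\Lambda|\le P_2(\mathcal E_A^c)\to0,\qquad E_Q\tilde\Lambda^2=E_{Q_2}[\mathcal L(Z)\mathcal L(Z');\mathcal E_A]\le\Gamma+o(1).$$

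Let $\xi_r$ record the numbers of alternating cycles of $H_r$ with each word of length at most $r$. Apply Lemma 2 to $P$ and to $Q$. For each value $\xi$, both $E_Q(\Lambda\mid\xi_r=\xi)$ and $E_Q(\tilde\Lambda\mid\xi_r=\xi)$ tend to the likelihood ratio $\lambda_r(\xi)$ of the two Poisson limits.

By (3), $E_\ell(\tau-1)^2=\operatorname{tr}M^\ell$. So the second moment of $\lambda_r$ in the limit under $Q$ is
$$\Gamma_r=\exp\Big\{\sum_{\ell\le r}\frac{b_r^\ell}{2\ell}\operatorname{tr}M^\ell\Big\},$$
which increases to $\Gamma$ by (8). Fatou's lemma and the orthogonality of conditional expectation give
$$\limsup_nE_Q\big|\Lambda-E_Q(\Lambda\mid\xi_r)\big|\le(\Gamma-\Gamma_r)^{1/2}=:\varepsilon_r,\qquad\varepsilon_r\to0.\tag{10}$$

Convexity in (4) gives $\eta(\bar F)\le\eta(F)$. Hence (10) also holds for the likelihood ratio $\bar\Lambda$ of $\bar P$ against $Q$, with some $\bar\varepsilon_r\to0$. Passing from $F$ to $\bar F$ replaces $\tau(w)$ by $\bar\tau_\ell$. The ratio of the two Poisson likelihood ratios at $\xi_r$ is therefore
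$$W_{n,r}=\prod\frac{\tau(w)}{\bar\tau_\ell},$$
with the product over the cycles recorded by $\xi_r$. Under $\bar P$, it converges in distribution to a variable $W_r$ of mean one.

Put $L_n=\Lambda/\bar\Lambda$. For $K>1$, choose a finite set $\Xi$ of values of $\xi_r$ on which $W_{n,r}\le K$ and whose limiting $\bar P$-probability is at least $1-2/K$. By (10),
$$E_{\bar P}\big[|L_n-W_{n,r}|;\xi_r\in\Xi\big]=E_Q\big[|\Lambda-W_{n,r}\bar\Lambda|;\xi_r\in\Xi\big]\le\varepsilon_r+K\bar\varepsilon_r+o(1).$$
Thus $L_n-W_{n,r}\to0$ in $\bar P$-probability, as first $n$ and then $r$ tend to infinity.

Realize the variables $W_r$ by increasing thinnings of the Poisson family in Section 2.3, with the thinning independent of the words. They form a martingale with
$$EW_r^2\le\exp\Big\{\sum_\ell\frac{b^\ell\operatorname{Var}_\ell(\tau)}{2\ell\,\bar\tau_\ell}\Big\}<\infty.$$
Each factor $\zeta=\tau/\bar\tau_\ell$ is at least $\kappa^2$, so $|\log\zeta-(\zeta-1)|\le C(\zeta-1)^2$. The centered terms $\zeta-1$ have summable variances, and the remainders are absolutely summable in mean. Hence $\log W$ is finite almost surely and $W_r\to W$ in $L^2$. This proves part 1. Part 2 follows from Le Cam's first lemma.

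For part 3, redefine $W_{n,r}$ as one when the recorded cycles are not disjoint. This event is invariant under swaps and has probability tending to zero. Now $L_n$ and $W_{n,r}$ both have mean one under $\bar P$, and $L_n$ is uniformly integrable by part 1. Therefore
$$\lim_r\limsup_nE_{\bar P}|L_n-W_{n,r}|=2\lim_r\limsup_nE_{\bar P}(L_n-W_{n,r})_+=0.$$

The power of a test $\varphi$ is $E_{\bar P}(L_n\varphi)$. Replacing $L_n$ by $W_{n,r}$ changes its supremum over permutation tests by at most this $L^1$ distance. The resulting optimization can be done separately on each orbit of the swaps. For disjoint cycles the words are independent and uniform on the orbit, so the optimum is a bounded function of the numbers of cycles of each length.

By Lemma 2, the supremum converges to the value of $\pi_\alpha$ for the $r$th thinned family. Revealing the thinning and the discarded cycles changes neither this value nor $\pi_\alpha$, so the two differ by at most $E|W_r-W|$. Letting $r\to\infty$ gives the limit $\pi_\alpha$.

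Finally, choose $c>0$ with $\Pr(W<c)\le(1-\alpha)/2$. Every admissible $\varphi$ has $E\{W(1-\varphi)\}\ge c(1-\alpha)/2$. Hence $\pi_\alpha<1$. ∎
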